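# Uniswap Liquidity Provision: The Optimal Worst-Case Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** A liquidity provider on Uniswap v3 must repeatedly choose the width of the price range in which its funds are active. Bar-On and Mansour showed that online learning earns a positive reward against arbitrary price changes, provided that the trading volume is large at every single step. We remove all assumptions on the volume, improve the reward, and prove a matching upper bound for every online strategy in their model. To leading order, the optimal worst-case reward depends on the volumes through one number: their mean multiplied by one minus their Gini coefficient. Under the original assumptions, with small price changes and a fine price grid, the leading coefficient improves from $3/4$ to $37/4$, which is best possible.

## 1 Introduction

Automated market makers let traders exchange two assets against a public pool of funds. The funds come from *liquidity providers* (LPs), who collect trading fees and bear the risk of price changes.

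On Uniswap v3 [2], an LP also chooses a price range for its funds. A narrow range collects more fees while it contains the price, but it is more exposed to price changes and earns nothing once the price leaves it.

Bar-On and Mansour [3] studied this choice with no stochastic assumptions. Let $d$ be the ratio between adjacent grid prices, $\gamma$ the fee tier, and $u_t$ the relative trading volume at step $t$. Let $\sigma=P\ln d$ be the average absolute change of the log price, where $P$ is the same average measured in grid intervals. Their main theorem assumes that the price changes by a factor of at most $2$ per step and that $10\sigma^2\le\gamma u_t\le 2$ **at every step**. It guarantees a logarithmic reward over $T$ steps of at least

$$
\tfrac34T\sigma-23\sqrt{T\ln\log_d32}.\tag{1}
$$

A single quiet step violates the assumption, and no matching upper bound was given.

In this work, we determine what can be guaranteed in their model. Let $\bar u$ be the mean volume and $\Delta\in[-\sigma,\sigma]$ the average signed change of the log price, and define

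$$
U=\frac1{T^2}\sum_{s,t=1}^T\min\{u_s,u_t\}=\bar u\,\bigl(1-\operatorname{Gini}(u)\bigr).
$$

Our main result (Theorem 2) is that, for **arbitrary volumes**, a strategy that knows only $d$ earns at least

$$
T\left[\frac{\gamma U+\sigma^2/4}{\sigma+\frac12\ln d+\gamma\bar u}-\frac\sigma2\right]_++\frac{T\Delta}2-\ln(1+\log_d32),
$$

where $[x]_+=\max\{x,0\}$. When $\ln d$ and $\gamma\bar u$ are small compared with $\sigma$, the reward per step is, to leading order,

$$
\left[\frac{\gamma U}{\sigma}-\frac\sigma4\right]_++\frac\Delta2.\tag{2}
$$

We show that no online strategy can guarantee more, for any distribution of the volumes and any drift (Theorem 3).

This gives sharp volume conditions for small $\sigma$ and large $P$ (Theorem 4). If $\gamma u_t\ge a\sigma^2$ at every step, the optimal worst-case rate is $(a-\frac34)\sigma$ for $a\ge\frac14$. At $a=10$ this replaces the $\frac34$ in (1) by $\frac{37}4$. For a positive rate it is enough that the *geometric mean* of $\gamma u_t$ is at least $a\sigma^2$ with $a>3e/8$. No condition of this form on the arithmetic mean is enough.

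### 1.1 Related Work

The closest work is that of Bar-On and Mansour [3], whose model we use. We know of no later improvement of (1). They also bound the reward of one range, chosen with knowledge of $P$, when $\gamma u_t\ge a\sigma^2$ at every step. That bound gives a rate of about $\frac3{16}(a-2)\sigma$. For the unbounded range, they show that $\gamma\bar u\ge\sigma$ gives a nonnegative reward when all $\gamma u_t\le2$.

Other analyses of range selection assume a stochastic price. Fan et al. [10] optimize liquidity for a given belief, and Heimbach et al. [11] study risk and return as functions of the width. Milionis et al. [12] quantify the running loss of an LP, and Cartea et al. [6] derive an optimal range in a diffusion model. The term $z^2/(4w)$ below is the one-step analogue of the losses in these two papers. More recently, Belokon and Berezovskiy [4] derived a critical volatility for profitable provision under geometric Brownian motion.

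Online learning was applied to order-book market making by Abernethy and Kale [1]. Dividing capital once among several strategies, which gives regret independent of $T$, is a classical idea from universal portfolios [7, 8], and we claim no novelty for it. It only improves the second term of (1). The quantity $\bar u(1-\operatorname{Gini})$ is Sen's welfare index [13]. Our upper bound uses the method of types [9] and an equalizing distribution, in the spirit of worst-case distributions in robust pricing [5]. Our contributions are the pairing argument of Theorem 1, the construction that matches it, and the resulting sharp thresholds.

### 1.2 Outline

Sections 2 and 3 recall the pool mechanics and the model. Section 4 bounds the reward of the best static strategy, and Section 5 attains this bound adaptively. Section 6 proves optimality, and Section 7 concludes.

## 2 Uniswap Overview

A pool trades token A against token B, and $p$ denotes the price of A in units of B. A position with liquidity $L$ on the range $[p_-,p_+]$ holds

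$$
L\left(\frac1{\sqrt p}-\frac1{\sqrt{p_+}}\right)\text{ units of A}\qquad\text{and}\qquad L\left(\sqrt p-\sqrt{p_-}\right)\text{ units of B}
$$

while $p$ is in the range. Outside it, the holdings are those at the nearest endpoint. Traders pay a fraction $\gamma$ of their volume as fees. The positions that contain the price share these fees in proportion to their liquidity.

## 3 Online Learning Model

Fix $d\in(1,2)$ and $\gamma\in(0,1)$. At step $t$ the price is $p_t$. A *concentration controller* $n\in\{1,2,\dots\}\cup\{\infty\}$ invests equal values of the two tokens in the range $[p_td^{-n},p_td^n]$. The market then reveals a price change $\rho_t=\log_d(p_{t+1}/p_t)\in\mathbb R$ and a *relative volume* $u_t\ge0$. The latter is the traded volume divided by the value of the pool's active virtual reserves.

A *strategy* chooses a distribution $q_t$ over controllers, using only earlier steps, and divides its funds accordingly.

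### 3.1 Assumptions

We keep the modelling assumptions of [3]. The pool's active liquidity is constant within a step. A position receives its whole share of the fees if $|\rho_t|\le n$, and none otherwise. Rebalancing is free, and wealth is measured in token B.

### 3.2 Reward Function

By [3, Section 3.2], funds invested with controller $n$ are multiplied by

$$
R_t(n)=\begin{cases}
\frac12(1+d^{n/2}) & \rho_t>n,\\[1mm]
\frac12d^{\rho_t}(1+d^{n/2}) & \rho_t<-n,\\[1mm]
\dfrac{2d^{\rho_t/2}-d^{-n/2}(1+d^{\rho_t})+2\gamma u_t}{2(1-d^{-n/2})} & |\rho_t|\le n.
\end{cases}
$$

We write $r_t(n)=\ln R_t(n)$. The total reward of a strategy is

$$
G_T=\sum_{t=1}^T\ln\sum_nq_t(n)R_t(n).
$$

It is convenient to work with natural logarithms. Set

$$
\delta=\ln d,\qquad y_t=\rho_t\delta,\qquad z_t=|y_t|,\qquad f_t=\gamma u_t,\qquad w=n\delta,
$$

so that $\sigma=P\delta=\frac1T\sum_tz_t$ and $\Delta=\frac1T\sum_ty_t$. Factoring out $e^{y_t/2}$ gives

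$$
R_t(n)=e^{y_t/2}V(w,z_t)+\mathbf 1\{z_t\le w\}\frac{f_t}{1-e^{-w/2}},\tag{3}
$$

where

$$
V(w,z)=\begin{cases}1-\dfrac{\cosh(z/2)-1}{e^{w/2}-1}& z\le w,\\[3mm] e^{w/4-z/2}\cosh(w/4)& z\ge w.\end{cases}
$$

The two expressions agree at $z=w$. We will compare $-\ln V$ with

$$
h(w,z)=\begin{cases}z^2/(4w)&z\le w,\\ z/2-w/4&z\ge w,\end{cases}
$$

which satisfies $0\le h(w,z)\le z/2$. Finally, for $w\ge0$ let

$$
K(w,z)=\frac12\int_0^w[z-x]_+\,dx,
$$

so that $K(w,z)=w\,h(w,z)$ for $w>0$. This function satisfies

$$
0\le\frac{\partial K}{\partial w}(w,z)\le\frac z2,\qquad K(z,z')+K(z',z)=\frac{zz'}2.\tag{4}
$$

For the identity, take $z'\le z$. The two terms are then $z'^2/4$ and $zz'/2-z'^2/4$.

## 4 Static Strategies

The $n$-static strategy always uses controller $n$, and its reward is $G_T(n)=\sum_tr_t(n)$. Throughout, let

$$
N=\lfloor\log_d32\rfloor,\qquad\mathcal N=\{1,\dots,N\}\cup\{\infty\}.
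$$

### 4.1 $n=\infty$

The unbounded range serves as our reference point.

**Lemma 1.** *For every sequence, $G_T(\infty)\ge T\Delta/2$.*

*Proof.* We have $R_t(\infty)=e^{y_t/2}+f_t\ge e^{y_t/2}$. ∎

### 4.2 $n<\infty$

We first separate the reward of one step into drift, loss and fees.

**Lemma 2.** *If $w=n\delta\le8$, then*

$$
r_t(n)\ge\frac{y_t}2-h(w,z_t)+\mathbf 1\{z_t\le w\}\frac{2f_t}{w+f_t}.
$$

*Proof.* We drop the index $t$, write $h=h(w,z)$, and put $v=w/4\le2$. If $z>w$, then $V(w,z)=e^{-h}\cosh v\ge e^{-h}$, and the claim follows from (3).

Suppose $z\le w$. Let $\lambda=y/w\in[-1,1]$ and $\xi=2f/w$. Then $y/2=2\lambda v$ and $h=\lambda^2v$.

The function $x\mapsto\cosh(\sqrt x/2)$ is convex, since its power series has nonnegative coefficients. Hence $x\mapsto\ln V(w,\sqrt x)$ is concave on $[0,w^2]$. It vanishes at $0$, so

$$
V(w,z)\ge V(w,w)^{\lambda^2}=e^{-h}(\cosh v)^{\lambda^2}.
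$$

Substituting this and $1-e^{-2v}=2e^{-v}\sinh v$ in (3), we get

$$
R(n)\ge e^{y/2-h}(X+\xi X'),\qquad X=(\cosh v)^{\lambda^2}\ge1,\qquad X'=\frac v{\sinh v}\,e^{(1-\lambda)^2v}.
$$

For $v\le2$ we have $\ln\cosh v\ge\ln(1+v^2/2)\ge v^2/4$ and $v\ge v^2/2$. Comparing power series gives $\sinh v\le ve^{v^2/6}$. Therefore

$$
\ln(XX')\ge v^2\left(\frac{\lambda^2}4+\frac{(1-\lambda)^2}2-\frac16\right)=\frac34v^2\left(\lambda-\frac23\right)^2\ge0,
$$

so $X'\ge1/X$. Since $2f/(w+f)=2\xi/(2+\xi)$, it remains to show that

$$
\ln\left(X+\frac\xi X\right)\ge\frac{2\xi}{2+\xi}.
$$

If $\xi\le1$, then $X+\xi/X\ge1+\xi$, and we use the standard inequality $\ln(1+\xi)\ge2\xi/(2+\xi)$.

If $\xi\ge1$, we use $X+\xi/X\ge2\sqrt\xi$. The function $\ln(2\sqrt\xi)-2\xi/(2+\xi)$ equals $\ln2-\frac23>0$ at $\xi=1$. Its derivative $\frac1{2\xi}-\frac4{(2+\xi)^2}$ is nonnegative because $(2+\xi)^2\ge8\xi$. ∎

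The analysis in [3] uses the single controller $4P$. We instead let each step nominate the two controllers nearest to its own price change, and then consider steps in pairs. The wider range of a pair collects the fees of the calmer step, and the two weighted losses combine through the identity in (4).

**Theorem 1.** *Let $\kappa=\frac12\ln d+\gamma\bar u$. For every sequence with $d^{|\rho_t|}\le16$ and $u_t\ge0$,*

$$
\max_{n\in\mathcal N}G_T(n)\ge T\left[\frac{\gamma U+\sigma^2/4}{\sigma+\kappa}-\frac\sigma2\right]_++\frac{T\Delta}2.
$$

*Proof.* Let $\theta=\frac1T\max_{n\in\mathcal N}G_T(n)-\frac\Delta2$. By Lemma 1, $\theta\ge0$. Let $j_t=\lfloor|\rho_t|\rfloor$. Since $d<2$, the integer $j_t+1$ is at most $\log_d16+1\le\log_d32$, and hence at most $N$.

Fix $1\le n\le N$ and $w=n\delta\le\ln32$. If $j_t<n$ then $z_t\le w$, so Lemma 2 gives

$$
\theta\ge\frac1T\sum_t\left(\mathbf 1\{j_t<n\}\frac{2f_t}{w+f_t}-h(w,z_t)\right).
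$$

Fix a step $s$ and multiply by $w+f_s$. We have

$$
(w+f_s)\frac{f_t}{w+f_t}\ge\min\{f_s,f_t\}.
$$

This is clear if $f_t\le f_s$, and otherwise it holds because $x/(w+x)$ is increasing. Using also $h(w,z_t)\le z_t/2$, we obtain

$$
(n\delta+f_s)\theta\ge\frac1T\sum_t\left(2\cdot\mathbf 1\{j_t<n\}\min\{f_s,f_t\}-K(n\delta,z_t)-\frac{f_sz_t}2\right).\tag{5}
$$

Inequality (5) also holds for $n=0$, since its left side is then nonnegative and its right side is nonpositive.

We average (5) over $n=j_s$ and $n=j_s+1$. Since $j_s\delta\le z_s$, the derivative bounds in (4) give

$$
K(j_s\delta,z_t)\le K(z_s,z_t),\qquad K((j_s+1)\delta,z_t)\le K(z_s,z_t)+\frac{\delta z_t}2.
$$

Put $\chi_{st}=\mathbf 1\{j_t<j_s\}+\mathbf 1\{j_t\le j_s\}$. As $\theta\ge0$, we may replace $j_s\delta$ by $z_s$ on the left, and we get

$$
\left(z_s+\frac\delta2+f_s\right)\theta\ge\frac1T\sum_t\left(\chi_{st}\min\{f_s,f_t\}-K(z_s,z_t)-\left(\frac\delta2+f_s\right)\frac{z_t}2\right).
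$$

Now average over $s$. Since $\chi_{st}+\chi_{ts}=2$, the first term on the right averages to $\gamma U$. By the identity in (4), $K(z_s,z_t)$ averages to $\sigma^2/4$. Thus

$$
(\sigma+\kappa)\theta\ge\gamma U-\frac{\sigma^2}4-\frac{\kappa\sigma}2=\gamma U+\frac{\sigma^2}4-\frac\sigma2(\sigma+\kappa).
$$

Dividing by $\sigma+\kappa$ and recalling that $\theta\ge0$ completes the proof. ∎

## 5 Adaptive Strategy

The best controller is known only in hindsight. To compete with it, we open one account for each controller and let every account reinvest its own funds. This is exponential weights with learning rate $1$, and it needs no knowledge of $T$, $P$ or the volumes.

> **Algorithm 1** (Separate accounts)
>
> **Initialize:** $W_0(n)=1/(N+1)$ for each $n\in\mathcal N$.
>
> **For** $t=1,2,\dots$:
> 1. Invest the fraction $q_t(n)=W_{t-1}(n)\big/\sum_{n'\in\mathcal N}W_{t-1}(n')$ of the funds with controller $n$.
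> 2. Observe $\rho_t,u_t$ and set $W_t(n)=W_{t-1}(n)R_t(n)$.

We denote its reward by $G_T^*$. The next lemma is standard [7, 8].

**Lemma 3.** *We have $G_T^*\ge\max_{n\in\mathcal N}G_T(n)-\ln(N+1)$. Moreover, $G_T^*$ is nondecreasing in each $u_t$ and does not depend on the order of the steps.*

*Proof.* The funds grow at step $t$ by the factor $\sum_nW_t(n)/\sum_nW_{t-1}(n)$. The product of these factors telescopes, so

$$
G_T^*=\ln\left(\frac1{N+1}\sum_{n\in\mathcal N}e^{G_T(n)}\right).
$$

All three claims follow from this formula. ∎

We can now state the main result.

**Theorem 2.** *For every $T$ and every sequence with $d^{|\rho_t|}\le16$ and $u_t\ge0$, Algorithm 1 satisfies*

$$
G_T^*\ge T\left[\frac{\gamma U+\sigma^2/4}{\sigma+\frac12\ln d+\gamma\bar u}-\frac\sigma2\right]_++\frac12\ln\frac{p_{T+1}}{p_1}-\ln(N+1).
$$

*Proof.* Combine Theorem 1 with Lemma 3, and note that $T\Delta=\ln(p_{T+1}/p_1)$. ∎

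For $d\ge1.0001$, we have $\ln(N+1)<10.5$. We first specialize to the assumption made in [3].

**Corollary 1.** *Suppose $\sigma>0$, $a\ge0$, and that $d^{|\rho_t|}\le16$ and $\gamma u_t\ge a\sigma^2$ for all $t$. Then*

$$
G_T^*\ge\left(\frac{a+\frac14}{1+\frac1{2P}+a\sigma}-1\right)T\sigma-\ln(N+1).
$$

*Proof.* By Lemma 3 we may lower every $\gamma u_t$ to $a\sigma^2$. Then $\gamma U=\gamma\bar u=a\sigma^2$. Apply Theorem 2 and $\Delta\ge-\sigma$. ∎

Take $a=10$ and $\sigma\le0.01$. The coefficient $\frac34$ in (1) becomes at least $2.3$ for $P\ge\frac14$, and at least $7.9$ for $P\ge10$. It tends to $\frac{37}4$ as $\sigma\to0$ and $P\to\infty$. For $d=1.0001$ and $\sigma=0.01$, the bound (1) becomes positive after about $10^8$ steps, and Corollary 1 after fewer than $130$.

Nothing is lost for larger $\sigma$. The assumptions of (1) force $\sigma<0.45$, and its proof takes $4P$ to be a positive integer. In that case $4P\le N$, and by Markov's inequality at least $3T/4$ steps have $z_t\le4\sigma$. Lemmas 2 and 3 with $w=4\sigma$ then give

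$$
G_T^*\ge\left(\frac{15}{4+10\sigma}-1\right)T\sigma-\ln(N+1)\ge\frac34T\sigma-\ln(N+1).
$$

The next corollary allows steps with no trading at all.

**Corollary 2.** *Suppose $\sigma>0$, $a>0$, $\gamma U\ge a\sigma^2$, and that $d^{|\rho_t|}\le16$ and $\gamma u_t\le\tau$ for all $t$. Then*

$$
G_T^*\ge\left(\frac{a+\frac14}{1+\frac1{2P}+\sqrt{a\tau}}-1\right)T\sigma-\ln(N+1).
$$

*Proof.* By Lemma 3 we may scale the volumes down until $\gamma U=a\sigma^2$. Let $S(x)$ be the fraction of steps with $f_t>x$. Then $\gamma U=\int_0^\tau S(x)^2dx$ and $\gamma\bar u=\int_0^\tau S(x)\,dx$. By Cauchy–Schwarz, $\gamma\bar u\le\sigma\sqrt{a\tau}$. Apply Theorem 2 and $\Delta\ge-\sigma$. ∎

## 6 Optimality

The upper bounds in this section apply to every strategy, even one that knows $T$, $\sigma$, $\Delta$ and the multiset of volumes in advance. For a randomized strategy, $G_T$ denotes the expected reward.

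### 6.1 A Matching Upper Bound

We first show that adapting to the order of the steps cannot help much in the worst case.

**Lemma 4.** *Suppose a sequence of $T$ steps contains at most $m$ distinct pairs $(\rho_t,u_t)$, and let $\Lambda=\sup_n\frac1T\sum_tR_t(n)$. For every strategy, there is a reordering of the sequence on which*

$$
G_T\le T\ln\Lambda+m\ln(T+1).
$$

*Proof.* Draw $T$ steps independently from the empirical distribution of the sequence. Given the past, the expected growth factor of the strategy is at most $\Lambda$. Starting from wealth $1$, its expected final wealth is therefore at most $\Lambda^T$.

The sample has exactly the empirical distribution from which it is drawn with probability at least $(T+1)^{-m}$ [9, Theorem 11.1.4]. In that event it is a reordering of the sequence. Since wealth is nonnegative, the expected final wealth on some reordering is at most $(T+1)^m\Lambda^T$. Take logarithms, using Jensen's inequality if the strategy is randomized. ∎

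Next we need a counterpart of Lemma 2. For $n=\infty$, we read $h(w,z)$ and $2f/w$ as $0$.

**Lemma 5.** *If $z_t\le1$, then for every controller $n$,*

$$
R_t(n)\le1+\frac{y_t}2-h(w,z_t)+\mathbf 1\{z_t\le w\}\frac{2f_t}w+f_t+\frac34z_t^2.
$$

*Proof.* We drop the index $t$ and write $h=h(w,z)$. It suffices to treat finite $n$, as $n=\infty$ follows by taking a limit. We have

$$
\cosh\frac z2-V(w,z)=\begin{cases}\dfrac{\cosh(z/2)-1}{1-e^{-w/2}}&z\le w,\\[3mm] e^{w/4}\sinh\left(\dfrac z2-\dfrac w4\right)&z\ge w.\end{cases}
$$

The first expression is at least $(z^2/8)/(w/2)=h$, and the second is at least $z/2-w/4=h$. Using $e^y\le1+y+y^2$, $e^{y/2}\ge1-z/2$ and $h\le z/2$, we get

$$
e^{y/2}V(w,z)\le\frac{1+e^y}2-e^{y/2}h\le1+\frac y2+\frac{z^2}2-h+\frac{z^2}4.
$$

Finally, $1/(1-e^{-w/2})\le1+2/w$. Substitute both bounds in (3). ∎

We now construct hard price changes for any prescribed volumes. Larger volumes are paired with larger price changes. These are spaced so that, to first order, widening the range from one of them to the next brings no gain.

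**Theorem 3.** *Let $0\le u^{(1)}\le\dots\le u^{(k)}$ be any list of volumes, with statistics $\bar u$ and $U$. Let $\sigma>0$ satisfy $k(\gamma\bar u+\sigma^2/4)\le\frac1{17}$. Let $\beta\in[0,1]$ and $\Delta=(2\beta-1)\sigma$, and let $T$ be such that $T/k$ and $\beta T/k$ are integers.*

*For every strategy there is a sequence that uses each entry of the list $T/k$ times, has statistics $\sigma$ and $\Delta$, satisfies $d^{|\rho_t|}\le2$, and on which*

$$
G_T\le T\left(\left[\frac{\gamma U+\gamma\bar u/k}{\sigma}-\frac\sigma4\right]_++\frac\Delta2+7\gamma\bar u+\frac32\sigma^2\right)+2k\ln(T+1).
$$

*Proof.* Let $\theta$ denote the term $[\,\cdot\,]_+$ in the statement. Counting the pairs whose smaller index is $j$ gives

$$
\frac2{k^2}\sum_{j=1}^k(k-j+1)u^{(j)}=U+\frac{\bar u}k.
$$

Hence there is $c_0\in[0,\sigma^2/4]$ such that the numbers $g_j=\gamma u^{(j)}+c_0$ satisfy

$$
\frac2{k^2}\sum_{j=1}^k(k-j+1)g_j=\theta\sigma+\frac{\sigma^2}4.
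$$

Indeed, we take $c_0=0$ if $\theta>0$, and otherwise increase $c_0$ until the left side reaches $\sigma^2/4$. The mean $\bar g$ of the $g_j$ is at most $\gamma\bar u+\sigma^2/4$.

*The price changes.* For $0\le i\le k$, define

$$
Y_i=\Bigl(\theta^2+\frac2{k^2}\sum_{j>i}(k-j+1)g_j\Bigr)^{1/2}.
$$

This sequence is nonincreasing, with $Y_0=\theta+\sigma/2$ and $Y_k=\theta$. Define

$$
\zeta_0=0,\qquad\zeta_i=\zeta_{i-1}+\frac{2k}{k-i+1}(Y_{i-1}-Y_i)\quad(1\le i\le k).
$$

The $\zeta_i$ are nondecreasing, and for $0\le i\le k$,

$$
\frac1{2k}\sum_{j>i}(\zeta_j-\zeta_i)=\frac1{2k}\sum_{l>i}(k-l+1)(\zeta_l-\zeta_{l-1})=Y_i-\theta.\tag{6}
$$

Taking $i=0$ shows that $\frac1k\sum_{j=1}^k\zeta_j=\sigma$.

For each $j\ge1$, take $T/k$ steps with volume $u^{(j)}$. A fraction $\beta$ of them have $y_t=\zeta_j$, and the others have $y_t=-\zeta_j$. This sequence has the required volumes, $\sigma$ and $\Delta$.

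*Fees against losses.* For $w\ge0$, let

$$
F(w)=\theta w+\frac1k\sum_{j=1}^kK(w,\zeta_j),\qquad\text{so that}\qquad F'(w)=\theta+\frac1{2k}\sum_{j=1}^k[\zeta_j-w]_+\ge0.
$$

By (6), $F'(\zeta_i)=Y_i$. Since $F'$ is affine on $[\zeta_{i-1},\zeta_i]$,

$$
F(\zeta_i)-F(\zeta_{i-1})=\frac{Y_{i-1}+Y_i}2(\zeta_i-\zeta_{i-1})=\frac{k\,(Y_{i-1}^2-Y_i^2)}{k-i+1}=\frac{2g_i}k.
$$

Thus $F(\zeta_i)=\frac2k\sum_{j\le i}g_j$. As $F$ is nondecreasing, $\frac2k\sum_{j:\zeta_j\le w}g_j\le F(w)$ for every $w>0$. Dividing by $w$ and using $\gamma u^{(j)}\le g_j$ gives

$$
\frac1k\sum_{j=1}^k\left(\mathbf 1\{\zeta_j\le w\}\frac{2\gamma u^{(j)}}w-h(w,\zeta_j)\right)\le\theta.\tag{7}
$$

This also holds for $w=\infty$, where the left side is $0$.

*The error terms.* Since $K(\zeta_k,\zeta_j)=\zeta_j^2/4$, we have

$$
\frac1k\sum_{j=1}^k\zeta_j^2\le4F(\zeta_k)=8\bar g\le8\gamma\bar u+2\sigma^2.\tag{8}
$$

In particular, $\zeta_k^2\le8/17<(\ln2)^2$, so $d^{|\rho_t|}\le2$ and Lemma 5 applies. Averaging that lemma over the steps and using (7) and (8), we obtain

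$$
\Lambda\le1+\frac\Delta2+\theta+7\gamma\bar u+\frac32\sigma^2.
$$

The sequence contains at most $2k$ distinct pairs. Lemma 4 and $\ln\Lambda\le\Lambda-1$ complete the proof. ∎

When $\gamma\bar u=O(\sigma^2)$, the rates in Theorems 2 and 3 both differ from (2) by

$$
O\left(\sigma\left(\frac1P+\sigma+\frac1k\right)\right).
$$

Repeating the list increases $k$ without changing $\bar u$ or $U$. So for any fixed list of values of $\gamma u/\sigma^2$, the rate (2) is optimal up to $o(\sigma)$ as $\sigma\to0$ and $P\to\infty$.

If the LP may also hold token B outside the pool, the proof of Lemma 4 applies with $\max\{\Lambda,1\}$ in place of $\Lambda$. The rate in Theorem 3 is then replaced by its positive part, so this option does not lower the volume needed for a positive rate.

When $P$ is small, (2) need not be the exact rate. The algorithm still cannot be improved by much.

**Corollary 3.** *Suppose a sequence contains at most $m$ distinct pairs, $d^{|\rho_t|}\le16$ for all $t$, and $|r_t(n)|\le b$ for all $t$ and $n\in\mathcal N$. For every strategy, there is a reordering on which*

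$$
G_T\le G_T^*+\frac{Tb^2}2+m\ln(T+1)+\ln(N+1).
$$

*Proof.* For $n\ge N$, all steps are in range, and $R_t(n)$ is an affine function of $1/(1-d^{-n/2})$. Hence the supremum defining $\Lambda$ is attained in $\mathcal N$. For $n\in\mathcal N$, Hoeffding's lemma gives

$$
\ln\left(\frac1T\sum_te^{r_t(n)}\right)\le\frac{G_T(n)}T+\frac{b^2}2.
$$

Apply Lemmas 3 and 4. ∎

For example, fix the $\rho_t$ (not all zero) and the ratios $\gamma u_t/\sigma^2$, and let $d\to1$. Then $b=O(\sigma)$ by Lemmas 2 and 5, so the gap in the rate is $O(\sigma^2)$ whatever the value of $P$.

### 6.2 Sharp Volume Thresholds

Finally, we determine which averages can replace the minimum volume in the assumption of (1). For positive volumes, let

$$
m_\alpha=\Bigl(\frac1T\sum_tu_t^\alpha\Bigr)^{1/\alpha},
$$

with $m_0$ the geometric mean and $m_{-\infty}$ the minimum. Define

$$
C_\alpha=2\left(\frac{1-2\alpha}{1-\alpha}\right)^{(1-\alpha)/\alpha}\qquad\text{for }-\infty<\alpha<\tfrac12,\ \alpha\ne0,
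$$

and set $C_{-\infty}=1$, $C_0=2/e$, and $C_\alpha=0$ for $\alpha\ge\frac12$.

**Lemma 6.** *The infimum of $U/m_\alpha$ over all finite lists of positive volumes is $C_\alpha$.*

*Proof.* The case $\alpha=-\infty$ is immediate. Otherwise, let $u^\downarrow$ be the nonincreasing step function on $(0,1]$ that takes the values in the list on intervals of equal length. Then

$$
U=\int_0^1\!\!\int_0^1u^\downarrow(\max\{x,x'\})\,dx\,dx'=\int_0^12x\,u^\downarrow(x)\,dx.
$$

In particular, a nonincreasing list $u_1,\dots,u_k$ satisfies $U\le\frac2k\sum_i\frac iku_i$.

Suppose $\alpha<\frac12$ and $\alpha\ne0$, and let $\alpha'=\alpha/(\alpha-1)\in(-1,1)$. The reverse Hölder inequality gives

$$
U\ge m_\alpha\left(\int_0^1(2x)^{\alpha'}dx\right)^{1/\alpha'}=2(1+\alpha')^{-1/\alpha'}m_\alpha=C_\alpha m_\alpha.
$$

For the list $u_i=(i/k)^{\alpha'-1}$, we have $U/m_\alpha\le2\bigl(\frac1k\sum_i(i/k)^{\alpha'}\bigr)^{1/\alpha'}$, which tends to $C_\alpha$ as $k\to\infty$.

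For $\alpha=0$, Jensen's inequality gives $\ln U\ge\int_0^1\ln(2x)\,dx+\ln m_0=\ln(2m_0/e)$. The list $u_i=k/i$ has $U\le2$ and $m_0=k/(k!)^{1/k}\to e$.

For $\alpha\ge\frac12$, take $u_i=1/i^2$ and let $H_k=\sum_{i\le k}1/i$. Then $U\le2H_k/k^2$ and $m_\alpha\ge m_{1/2}=H_k^2/k^2$, so $U/m_\alpha\to0$. ∎

**Theorem 4.** *Fix $\alpha\in[-\infty,\infty)$, $a>0$ and $\varepsilon\in(0,\frac12)$, and let*

$$
c=\max\left\{aC_\alpha-\tfrac34,\ -\tfrac12\right\}.
$$

*There is $\sigma_0>0$ such that the following holds whenever $0<\sigma\le\sigma_0$ and $P=\sigma/\ln d\ge1/\sigma_0$. Call a sequence admissible if it has this value of $\sigma$, satisfies $d^{|\rho_t|}\le2$ and $0<\gamma u_t\le2$ for all $t$, and has $\gamma m_\alpha\ge a\sigma^2$. Then:*

1. *On every admissible sequence, $G_T^*\ge(c-\varepsilon)T\sigma-\ln(N+1)$.*
2. *For infinitely many $T$, every strategy has $G_T\le(c+\varepsilon)T\sigma$ on some admissible sequence.*

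*Proof.* We begin with the first claim. If $c=-\frac12$, it follows from Theorem 2 and $\Delta\ge-\sigma$. If $c>-\frac12$ and $\alpha=-\infty$, it follows from Corollary 1. We may therefore assume that $-\infty<\alpha<\frac12$ and $aC_\alpha>\frac14$.

Let $b=aC_\alpha-\varepsilon/2>0$, and fix $\tau\in(0,2)$ so small that

$$
\frac{b+\frac14}{1+\sqrt{b\tau}}-1>c-\varepsilon.
$$

Replace each $f_t$ by $\min\{f_t,\tau\}$, and let $U'$ and $m'_\alpha$ be the resulting statistics. By Lemma 3 and Corollary 2, it suffices to prove that $\gamma U'\ge b\sigma^2$ when $\sigma$ is small.

Suppose that $\gamma U'<b\sigma^2$. The fraction $\pi$ of steps with $f_t>\tau$ satisfies $\tau\pi^2\le\gamma U'$, so $\pi\le\sigma\sqrt{b/\tau}$. Let $\phi(x)=\int_1^xs^{\alpha-1}ds$. This function is strictly increasing, and

$$
\phi(\gamma m_\alpha/\sigma^2)=\frac1T\sum_t\phi(f_t/\sigma^2).
$$

Each truncated term decreases by at most $\sigma^{-2\alpha}(\phi(2)-\phi(\tau))$. Lemma 6 gives $\gamma m'_\alpha/\sigma^2\le b/C_\alpha$, and so

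$$
\phi(b/C_\alpha)\ge\phi(\gamma m'_\alpha/\sigma^2)\ge\phi(a)-\sigma^{1-2\alpha}\sqrt{b/\tau}\,\bigl(\phi(2)-\phi(\tau)\bigr).
$$

Since $b/C_\alpha<a$ and $\alpha<\frac12$, this is impossible once $\sigma$ is below a constant depending only on $\alpha$, $a$ and $\varepsilon$.

For the second claim, Lemma 6 provides a positive list $x_1,\dots,x_k$ with $m_\alpha=a$ and $U\le aC_\alpha+\varepsilon/4$. By repeating it, we may assume that its mean $\bar x$ satisfies $\bar x/k\le\varepsilon/4$. Apply Theorem 3 to the volumes $x_i\sigma^2/\gamma$ with $\beta=0$. For small $\sigma$ its hypothesis holds, and the sequence it provides is admissible. On that sequence,

$$
G_T\le\left(c+\frac\varepsilon2+\left(7\bar x+\frac32\right)\sigma\right)T\sigma+2k\ln(T+1).
$$

For small $\sigma$, this is at most $(c+\varepsilon)T\sigma$ for all sufficiently large multiples $T$ of $k$. ∎

As $\sigma\to0$ and $P\to\infty$, the exact threshold for a positive worst-case rate is therefore $a=3/(4C_\alpha)$.

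| Statistic of $\gamma u_t$ assumed to be at least $a\sigma^2$ | Threshold for $a$ |
|---|---|
| Minimum | $3/4$ |
| Harmonic mean | $27/32$ |
| Geometric mean | $3e/8\approx1.02$ |
| Any mean of order $\alpha\ge\frac12$, including the arithmetic mean | no finite $a$ suffices |

## 7 Conclusions

We proved a reward guarantee for Uniswap v3 liquidity provision that holds for arbitrary volumes and improves the main theorem of [3] under its own assumptions. A matching upper bound shows that the mean volume, discounted by its Gini coefficient, determines the optimal worst-case rate together with $\sigma$ and $\Delta$.

Theorems 2 and 3 are non-asymptotic and hold for every grid. The closed form (2) is exact to leading order when price changes are small and span many grid intervals. Our optimality results concern ranges centered at the current price, with the fee rule and free rebalancing of [3]. The optimal rate with off-center ranges, partial fees or gas costs remains open.
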